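# The Entropy Capacity of Safe Active Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much entropy an active learner can gather with $n$ measurements if none of them may be unsafe. The safety signal is a stationary Gaussian process (GP) on $\mathbb R^d$ with known hyperparameters and unit variance, observed with noise variance $\tau^2$. The regression output has the same hyperparameters. For a Matérn prior of smoothness $s$ and $d\ge2$, we show that no strategy can asymptotically gain more than
$$\frac{d-1}{4s\tau^2}\cdot\frac{n\log\log n}{\log n}$$
without a failure. An explicit safe algorithm attains the order of this bound whenever the starting point is joined to infinity by safe paths with a positive margin. It comes arbitrarily close to the constant if $d=2$ or if the paths follow a dyadic grid. Under the same connectivity assumption, greedy safe entropy sampling loses at most a factor of order $\log\log n$, and it does lose this factor at some time during its run. For the squared exponential prior, it loses at most a factor of order $\log\log\log n$.

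## 1 Introduction

In active learning (AL), an agent spends a limited budget of measurements where it expects to learn most. For GP regression, a standard score of a design is the entropy of the measured outputs. This score is submodular, so always measuring the most uncertain input yields at least 63% of the optimal entropy gain at every step, cf. Nemhauser et al. (1978) and Guestrin et al. (2005).

On engines and test benches, some inputs damage the system. Schreiter et al. (2015) therefore restrict the greedy rule to inputs that a second GP certifies as safe, and they bound its probability of failure. Their experiments suggest that the designs stay close to optimal, but the 63% guarantee no longer applies, since the feasible set depends on the data. This leaves two questions. How much entropy can a safe learner gain at all, and how far from this optimum is the greedy rule?

We consider the regime in which the budget is too small to exhaust the safe region, and model it by the input space $\mathbb R^d$. An unconstrained learner then gains entropy of order $n$. For safe learners we prove the following.

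1. For Matérn priors and $d\ge2$, the bound displayed in the abstract holds for every strategy (Theorem 1).
2. If the starting point is safely connected to infinity, a new algorithm attains this bound up to the factor $d-1$. If the connection follows a dyadic grid, it attains the constant in every dimension $d\ge2$ (Theorem 2).
3. Given a safe connection to infinity, the greedy rule gains at least order $n/\log n$. For Matérn priors, its average gain per query falls to order $1/\log n$ at some time during the run (Theorem 3). The 63% guarantee is thus replaced by a ratio of order $1/\log\log n$, even against safe competitors.
4. For the squared exponential prior of Schreiter et al. (2015), and given a safe connection to infinity, the greedy rule is optimal up to a factor $O(\log\log\log n)$ (Theorems 1 and 3).

The constant has a short explanation. Safety requires a posterior mean of $\nu\approx\sqrt{2\log n}$ standard deviations. A query where the safety signal has height $u$ therefore yields entropy at most about $u^2/(2\tau^2\nu^2)$. Traveling a unit length along a curve costs about $\nu^{2+1/s}$ queries, whereas a peak of the safety signal supports about $\nu^{2+d/s}$ informative queries. A learner can thus afford to search along curves for peaks of frequency $e^{-u^2/2}\approx\nu^{-(d-1)/s}$ and still spend almost all of its budget on them. The greedy rule instead keeps measuring around each peak after its gain there has dropped.

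Section 2 reviews earlier work. Section 3 introduces the setting and both algorithms, and Section 4 states the results. Section 5 concludes. The longer proofs are given in the appendix.

## 2 Related Work

The closest work is Schreiter et al. (2015), from which we take the entropy objective, the constrained greedy rule and the union bound for safety. Zimmer et al. (2018) and Li et al. (2022) extend this scheme to time series and to several outputs, and they prove that the predictive variances decay on a compact domain. Sui et al. (2015) introduced guarantees relative to a safely reachable set. Further results of this type are due to Bottero et al. (2022), Hübotter et al. (2024) and Prajapat et al. (2024). The connectedness argument for our Theorem 3(a) follows the last of these papers. Li et al. (2024) discuss the local nature of safe GP exploration.

The guarantees in this line of work take effect once the budget exceeds the information gain of the domain. They do not compare the collected entropy with that of the best safe strategy. We are not aware of an earlier determination of this optimum, or of an approximation ratio for the greedy rule against it.

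We count informative queries by the method of Srinivas et al. (2012). Information gain rates for Matérn kernels are known, see Vakili et al. (2021) and Janz et al. (2026), and we include a short proof of the local version needed here. Whether a safe region is unbounded is a question of Gaussian percolation, see Severo (2022) and Duminil-Copin et al. (2023). Peierls' argument and the splitting of a field into independent local parts are standard tools there. Counting connected sets of boxes is classical as well, cf. Cox et al. (1993).

## 3 Safe Exploration for Active Learning

This section fixes the model, the objective and the notion of safety, and then presents two algorithms.

### 3.1 Gaussian Processes

The safety signal $g$ is a continuous GP on $\mathbb R^d$ with known constant mean $m$ and covariance $k(x-y)$, where $k(0)=1$. We consider two kernels:

- the squared exponential (SE) kernel $k(x)=e^{-|x|^2/2}$;
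- the Matérn kernel of smoothness $s>0$, with spectral density proportional to $(1+|\omega|^2)^{-s-d/2}$.

Other magnitudes and length-scales reduce to these by scaling. A query $x_t$ returns $g(x_t)$ plus independent $\mathcal N(0,\tau^2)$ noise, with $\tau>0$. We write $\mu_t$, $\sigma_t^2$ and $k_t$ for the posterior mean, variance and covariance after $t$ readings. Unlike Schreiter et al. (2015), who combine class labels with readings near the boundary, we assume a real-valued reading at every query. The posterior is then exactly Gaussian.

### 3.2 Exploration Strategy

The regression output is $g$ itself or an independent GP with the same kernel and noise level. Up to the entropy of the noise, the entropy of its first $t$ measurements is
$$I_t=\tfrac12\log\det\bigl(\mathbf I+\tau^{-2}\mathbf K_t\bigr)=\tfrac12\sum_{i\le t}\log\bigl(1+\tau^{-2}\sigma_{i-1}^2(x_i)\bigr),\tag{1}$$
where $\mathbf K_t$ is the covariance matrix of the queries. A *strategy* chooses each query from the earlier readings, the earlier failure reports and independent randomness.

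Throughout, $n\to\infty$ while all other parameters are fixed. We set
$$L_n=\frac{\log\log n}{\log n},\qquad n_0=\bigl\lceil n(\log n)^{-2-d/s}\bigr\rceil .$$
The constants $c,C>0$ depend only on the fixed parameters and may change from line to line. A statement holds *with high probability on an event* $\mathcal E$ if the probability that $\mathcal E$ occurs and the statement fails tends to zero.

### 3.3 Safety Constraint

The origin is the starting point and may always be queried. Any other query with $g(x_t)<0$ is a *failure*. Let $S_n$ be the event that the first $n$ queries contain no failure. For $\delta\in(0,1)$, put $\nu=\Phi^{-1}(1-\delta/n)$, so that $\nu^2\sim2\log n$. A point is *certified* at time $t$ if
$$\mu_t(x)\ge\nu\sigma_t(x).\tag{2}$$
Both algorithms below ignore failure reports and query only certified points or the origin. By the union bound of Schreiter et al. (2015), they satisfy $\Pr[S_n]\ge1-\delta$.

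Our performance guarantees need room to explore. For $\varepsilon>0$ we use two events.

- $\mathcal P_\varepsilon$: paths in $\{g\ge\varepsilon\}$ join the origin to arbitrarily distant points.
- $\mathcal G_\varepsilon$: for some $i\ge0$, such paths exist along the edges of the grid $2^{-i}\mathbb Z^d$.

For $d\ge2$, both events have probability tending to one as $m\to\infty$, see Lemma 5. For the centered SE prior and $d\ge3$, Duminil-Copin et al. (2023, Theorem 1.1) show that $\{g\ge\ell\}$ almost surely has an unbounded component for some $\ell>0$. By stationarity, $\Pr[\mathcal P_\varepsilon]>0$ in this case for $\varepsilon<\ell$.

The next lemma says that the posterior mean is reliable wherever the variance is small.

**Lemma 1.** *There is $c_1\in(0,1)$ with the following property. Fix $\beta>0$ and put $\eta_0=c_1\beta/\nu$. For any strategy that ignores failure reports, the event*
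$$\mathcal A_\beta=\bigl\{|g(y)-\mu_t(y)|\le\beta\text{ whenever }t\le n\text{ and }\sigma_t(y)\le\eta_0\bigr\}$$
*has probability $1-O(1/n)$.*

### 3.4 Safe Active Learning: The Algorithms

The first algorithm is the rule of Schreiter et al. (2015). For large $n$ its feasible set is compact. Ties are broken measurably.

---
**Algorithm 1** Greedy safe entropy sampling

For $t=0,\dots,n-1$, query a maximizer of $\sigma_t$ over the origin and all certified points.

---

The second algorithm is designed for Matérn priors and $d\ge2$. It takes a margin $\varepsilon$, a tolerance $\kappa\in(0,1/8)$ and a search dimension $j\in\{1,d-1\}$. Let $\beta=\varepsilon/10$, let $\eta_0$ be as in Lemma 1, and set
$$D=\frac{d-j}{s},\quad u^2=2(1-\kappa)(1-2\kappa)D\log\nu,\quad \eta_1=\frac{(1-2\kappa)u}{\nu},\quad N=\lfloor c_2\eta_1^{-2-d/s}\rfloor .$$

Tile $\mathbb R^d$ by half-open *boxes* $B$ of side $2R$ with centers $x_B\in2R\mathbb Z^d$. The constants $R\ge1$ and $c_2>0$ are fixed in the appendix. Let $K_B$ be a ball around $x_B$, of fixed radius at most $1/4$, on which $k(\cdot-x_B)\ge1-\kappa$.

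Finally, take a grid $a\mathbb Z^d$, where $a$ is a power of two with $a^{-d}\asymp\nu^{\kappa D}$. The *search set* consists of the $j$-dimensional faces of this grid and of all *flagged* grid cubes. A closed grid cube is flagged if the current posterior mean varies by more than $3\beta$ on it.

---
**Algorithm 2** Safe search and harvest (stopped after $n$ queries)

1. Query the origin until $\sigma(0)<\eta_0$. Then repeat steps 2 to 4.
2. *Search.* Query a point $x$ of the search set with $\sigma(x)=\eta_0$ and $\mu(x)\ge6\beta$. If there is none, query the origin. If this was not the first query in its box $B$, repeat step 2.
3. *Approach.* While the segment $[x,x_B]$ has a point with $\sigma=\eta_0$ and $\mu\ge\beta$, query such a point.
4. *Harvest.* While $K_B$ has a point with $\sigma=\eta_1$ and $\mu\ge\nu\eta_1$, query such a point, at most $N$ times in total.

---

Since $\nu\eta_0\le\beta$, every query away from the origin satisfies (2).

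## 4 Theoretical Analysis

We begin with the upper bound. It needs no connectivity assumption and no particular form of safety constraint. It also covers strategies confined to any subset of $\mathbb R^d$.

**Theorem 1.** *(a) For a Matérn prior, $d\ge2$ and every $\kappa>0$, uniformly over all strategies,*
$$\Pr\Bigl[S_n\text{ and }I_n>(1+\kappa)\frac{d-1}{4s\tau^2}\,nL_n\Bigr]\to0 .$$
*(b) For the SE prior, all large $n$ and every strategy,*
$$\mathbb E\bigl[I_n\mathbf 1_{S_n}\bigr]\le C\,\frac{n\log\log\log n}{\log n}.$$

The next theorem shows that the first of these bounds is attained.

**Theorem 2.** *Consider a Matérn prior with $d\ge2$. Algorithm 2 fails with probability at most $\delta$. Moreover,*
$$I_t\ge(1-8\kappa)\,\frac{d-j}{4s\tau^2}\,tL_n\qquad\text{for all }n_0\le t\le n$$
*holds with high probability on $\mathcal G_\varepsilon$ if $j=1$, and with high probability on $\mathcal P_\varepsilon$ if $j=d-1$.*

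The optimal entropy thus has order $nL_n$ on $\mathcal P_\varepsilon$. Its leading constant is $(d-1)/(4s\tau^2)$ on $\mathcal G_\varepsilon$, and on all of $\mathcal P_\varepsilon$ in the plane. This constant does not depend on the prior mean, the margin or the safety level. We now turn to the greedy rule.

**Theorem 3.** *Algorithm 1 has the following properties.*

*(a) For either prior, with high probability on $\mathcal P_\varepsilon$, we have $I_t\ge ct/\log n$ for all $t\le n$.*

*(b) For a Matérn prior, with probability tending to one, there is a time $t\in[n_0,n]$ with $I_t\le Ct/\log n$.*

*Proof (Theorem 3(a)).* Apply Lemma 1 with $\beta=\varepsilon/2$, and suppose that $\mathcal P_\varepsilon$ and $\mathcal A_\beta$ occur. Fix $t<n$. If $\sigma_t(0)\ge\eta_0$, the next query has standard deviation at least $\eta_0$. Otherwise, since $\sigma_t\to1$ at infinity, some path in $\{g\ge\varepsilon\}$ contains a point with $\sigma_t=\eta_0$. There $\mu_t\ge\varepsilon/2\ge\nu\eta_0$, so this point is certified and the same conclusion holds. Each term of (1) is therefore at least $c/\nu^2$. ∎

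By Theorems 1 and 3(a), on $\mathcal P_\varepsilon$ no failure-free run beats the final greedy design by more than a factor $O(\log\log n)$ for Matérn priors with $d\ge2$, or $O(\log\log\log n)$ for the SE prior. Both statements hold in probability. In the Matérn case, Theorems 2 and 3(b) show that Algorithm 2 is ahead by a factor of order $\log\log n$ at some time in $[n_0,n]$. Hence no constant-factor guarantee valid at every step survives the safety constraint.

## 5 Conclusion and Outlook

For Matérn priors and an unbounded safe region with a margin, safety reduces the attainable entropy from order $n$ to order $n\log\log n/\log n$. The optimum is reached by searching along low-dimensional sets and measuring where the safety margin is unusually large. Greedy safe sampling is close to optimal, but not within a constant factor at all times.

Three points remain open. For $d\ge3$ we obtain the exact constant only on $\mathcal G_\varepsilon$. The loss of the greedy rule is proved at a random time in $[n_0,n]$, not at the final time. For the SE prior, we do not know whether the factor $\log\log\log n$ is necessary. All results are asymptotic and count measurements rather than computation.

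# Supplemental Material

## 6 Appendix

### 6.1 Proofs

We first collect notation and standard facts. The auxiliary results allow *experiments* in which each observation is either noisy ($\tau_t=\tau$) or exact ($\tau_t=0$). The point $x_t$ and the value $\tau_t$ are chosen from earlier observations and independent randomness, so the posterior stays Gaussian.

A *cell* is a half-open unit cube of $\mathbb Z^d$. Let $V_t$ be the number of cells containing one of the first $t$ observations. For a cell $A$, put
$$q_A(t)=\sup_{\operatorname{dist}(y,A)\le1}\bigl(1-\sigma_t^2(y)\bigr).$$
This quantity is nondecreasing and is known before the $t$-th value is observed. We call a sequence *negligible* if it is $O((\log n)^{-b})$ for every $b$.

Let $\alpha=\min(s,1)/2$ for Matérn priors and $\alpha=1/2$ for the SE prior. Then $\operatorname{Var}[g(x)-g(y)]\le C|x-y|^{2\alpha}$, and the $C^\alpha$ norm of $g$ on a bounded set has finite mean. Both kernels are positive and radially decreasing. Away from the origin they are smooth, and all their derivatives decay exponentially.

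Write $\|\cdot\|$ for the norm of the reproducing kernel Hilbert space, which is $H^{s+d/2}(\mathbb R^d)$ in the Matérn case. The posterior variance satisfies
$$\sigma_t^{-2}(x)=\min\Bigl\{\|h\|^2+\tau^{-2}\sum_{i\le t\text{ noisy}}h(x_i)^2:\ h(x)=1,\ h=0\text{ at exact observations}\Bigr\},\tag{3}$$
and the minimizer is $k_t(x,\cdot)/\sigma_t^2(x)$.

We use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) in the following form. Let $X$ be a continuous process on a subset of a Euclidean ball of fixed radius and dimension. Suppose that each $X(y)$ has sub-Gaussian tails with variance parameter $v\le1$, and each $X(y)-X(y')$ has them with parameter $C|y-y'|^{2\alpha}$. The entropy integral is then $O(\sqrt{v\log(2/v)})$, and hence
$$\Pr\bigl[\sup|X|>z\bigr]\le Ce^{-cz^2/v}\qquad\text{for }z\ge v^{1/4}.\tag{4}$$

Finally, let $\chi(x)=\prod_i\chi_1(x_i)$. Here $\chi_1$ is smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-1/2,1/2]$ and positive exactly on $(-1,1)$. Put $\varphi_R(x)=k(x)\chi(x/R)$. The first auxiliary result relates small variances to the location of the data.

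**Lemma 2.** *(a) For either prior, with $0/0=0$,*
$$\sum_Aq_A(t)\le C\sum_{i\le t}\frac{\sigma_{i-1}^2(x_i)}{\sigma_{i-1}^2(x_i)+\tau_i^2}\le Ct .$$
*For Matérn priors the following statements hold as well.*

*(b) For $R\ge1$ and $z\in\ell^2$, we have $\|\sum_Bz_B\varphi_R(\cdot-x_B)\|\le(1+Ce^{-cR})|z|$.*

*(c) $\sum_Aq_A(t)\le CV_t$.*

*(d) There is $C_0$ such that, for $r(\eta)=C_0\eta^{1/s}\le1$, any point $x$ with $\sigma_t(x)\le\eta$ has an exact observation or at least $\tau^2\eta^{-2}/2$ noisy ones within distance $r(\eta)$. In particular, suppose that all observations are noisy and that $\sigma_t\le\eta$ on a cube or ball of diameter $\rho\ge r(\eta)$. Then at least $c\rho^d\eta^{-2-d/s}$ observations lie within distance $r(\eta)$ of this set.*

*Proof (Lemma 2).* (a) Choose a point $y_A$ attaining each supremum. Every cell contains boundedly many of these points, so their prior covariance matrix has bounded operator norm. Posterior covariances are dominated by the prior one. The Cauchy–Schwarz inequality therefore gives $\sum_Ak_{i-1}(y_A,x_i)^2\le C\sigma_{i-1}^2(x_i)$. Now sum the identity
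$$1-\sigma_t^2(y)=\sum_{i\le t}\frac{k_{i-1}(y,x_i)^2}{\sigma_{i-1}^2(x_i)+\tau_i^2}$$
over the points $y_A$.

(b) The Gram matrix of the functions $k(\cdot-x_B)$ has norm at most $1+Ce^{-cR}$. All derivatives of $k-\varphi_R$ up to order $\lceil s+d/2\rceil$ are bounded by $Ce^{-cR}e^{-c|x|}$. By Schur's test, $\sum_Bz_B(k-\varphi_R)(\cdot-x_B)$ has Sobolev norm at most $Ce^{-cR}|z|$.

(c) Suppose that $y$ has distance at least $R\sqrt d$ from all observations. Inserting $h=\varphi_R(\cdot-y)$ in (3) and using (b) gives $1-\sigma_t^2(y)\le Ce^{-cR}$. Sum this bound over the cells.

(d) Insert in (3) a smooth bump of height one supported in the ball of radius $r$ around $x$. Its squared norm is at most $Cr^{-2s}$, which is at most $\eta^{-2}/2$ for $r=r(\eta)$ and large $C_0$. The last claim follows by packing disjoint balls of radius $r(\eta)$. ∎

*Proof (Lemma 1).* By Lemma 2(a), at most $Cn$ cells meet $\{\sigma_t\le\eta_0\}$. Condition on the data at time $t$ and apply (4) to $g-\mu_t$ on each of these intersections. A union bound over cells and times bounds the exceptional probability by $Cn^2\exp(-c\nu^2/c_1^2)$. This is $O(1/n)$ for small $c_1$. ∎

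Next, we bound the entropy that one region can supply at a given resolution. For $\eta\le1/2$, let $w(E,\eta)$ be the sum of $\sigma_{t-1}^2(x_t)$ over the noisy observations with $x_t\in E$ and $\sigma_{t-1}(x_t)\ge\eta$. There are at most $w(E,\eta)/\eta^2$ such observations.

**Lemma 3.** *(a) For the SE prior and a cell $E$, we have $w(E,\eta)\le C\log^{d+1}(1/\eta)$.*

*(b) For a Matérn prior and a $j$-dimensional cube $E$ of bounded size, $w(E,\eta)\le C\eta^{-j/s}$.*

*(c) For a Matérn prior and a $d$-dimensional cube $E$ of side $\rho\le1$,*
$$w(E,\eta)\le C\rho^d\eta^{-d/s}+C\log^{d+1}\bigl(1/(\rho\eta)\bigr).$$

*Proof (Lemma 3).* Let $M$ be the number of these observations and $\mathbf K$ their prior covariance matrix. Discarding all other observations only increases variances, so
$$\eta^2M\le w\le C\log\det(\mathbf I+\tau^{-2}\mathbf K).\tag{5}$$
For the SE kernel on a unit cube, the right side is $O(\log^{d+1}(M+1))$ by Srinivas et al. (2012, Theorem 5). This gives (a).

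For (b), the restriction of $g$ to a $j$-dimensional affine subspace is again Matérn of smoothness $s$. We may assume that $E$ is a unit cube. Multiplying by a cutoff function and periodizing extends every $H^{s+j/2}$ function from $E$ boundedly to the torus of period $2\pi$. By the inclusion theorem of Aronszajn (1950), the kernel on $E$ is thus dominated by a multiple of $\sum_{\omega\in\mathbb Z^j}(1+|\omega|^2)^{-s-j/2}e^{i\omega\cdot(x-y)}$. Hadamard's inequality in the Fourier basis yields, for every $\lambda>0$,
$$\log\det(\mathbf I+\lambda\mathbf K)\le\sum_{\omega}\log\bigl(1+C\lambda M(1+|\omega|^2)^{-s-j/2}\bigr)\le C(\lambda M)^{j/(2s+j)}.\tag{6}$$
Combining (5) and (6) proves (b).

For (c), a comparison of spectral densities shows that $k$ is dominated by $C\rho^{2s}k(\cdot/\rho)+C\rho^{-d}e^{-|\cdot|^2/(2\rho^2)}$. The function $\mathbf K\mapsto\log\det(\mathbf I+\mathbf K)$ is monotone and subadditive on positive semidefinite matrices. Apply (6) to the first part, and apply the SE bound to the second part with each point repeated $\lceil C\rho^{-d}\rceil$ times. This gives
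$$w\le C(\rho^{2s}M)^{d/(2s+d)}+C\log^{d+1}(2M\rho^{-d}).$$
Use $M\le w/\eta^2$ in the first term and $M\le C\eta^{-2-d/s}$ in the second. ∎

The following lemma is the key to the upper bound. However a strategy moves or jumps, it finds high peaks essentially no more often than their prior frequency. For a bounded stopping time $T$, put
$$U_A=\max_{t\le T}\sup_{y\in A}|\mu_t(y)-m|,\qquad Z_A(\rho)=\max_{t\le T}\sup_{y\in A,\ |y-y'|\le\rho}|\mu_t(y)-\mu_t(y')| .$$

**Lemma 4.** *For either prior and fixed $\kappa,\theta\in(0,1)$, all $u\ge1$ and all sufficiently small $\rho$ satisfy*
$$\Pr[U_A>u]\le Ce^{-(1-\kappa)u^2/2}\,\mathbb E\,q_A(T),\qquad \Pr[Z_A(\rho)>\theta]\le Ce^{-c\rho^{-\alpha/2}}\,\mathbb E\,q_A(T).$$

*Proof (Lemma 4).* For $i\ge0$, let block $i$ consist of the times $t\le T$ with $2^{-i-1}<q_A(t)\le2^{-i}$. Membership in a block is predictable. By Markov's inequality, block $i$ is nonempty with probability at most $2^{i+1}\mathbb E\,q_A(T)$.

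Let $M^i_t(y)$ be the sum of the increments of $\mu(y)$ in block $i$ up to time $t$. It is a martingale with conditionally Gaussian increments. For $y$ within distance one of $A$, their variances add up to at most $2^{-i}$. For $M^i_t(y)-M^i_t(y')$, they add up to at most $\min(2^{2-i},C|y-y'|^{2\alpha})$. Condition on the past at the start of the block. By the exponential maximal inequality, the running maxima of the absolute values of these martingales are sub-Gaussian with the same parameters. Hence (4) applies to them.

Choose $i_0$ large, depending only on $\kappa$. Apply (4) in each block $i\ge i_0$ with threshold $2^{-i/4}u$. These blocks together move $\mu$ on $A$ by at most $\kappa u/8$, except with probability
$$C\sum_{i\ge i_0}2^{i}e^{-cu^22^{i/2}}\,\mathbb E\,q_A(T)\le Ce^{-u^2}\mathbb E\,q_A(T).$$

Merge the remaining blocks into one, which is nonempty with probability at most $2^{i_0}\mathbb E\,q_A(T)$, and condition on its start. Take a fine net of $A$, depending only on $\kappa$. By (4) for pairs of points, the movement at any point differs from that at the nearest net point by at most $\kappa u/8$, except with probability $Ce^{-u^2}$. At each net point, the movement exceeds $(1-\kappa/4)u$ with probability at most $2e^{-(1-\kappa)u^2/2}$. This proves the first bound.

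For the second bound, pairs at distance at most $\rho$ have parameter at most $v_i=C2^{-i/2}\rho^\alpha$ in block $i$. Apply (4) with thresholds $v_i^{1/4}$, whose sum is less than $\theta$ for small $\rho$. The exceptional probability is at most $C\sum_i2^i\exp(-cv_i^{-1/2})\,\mathbb E\,q_A(T)$, which gives the claim. ∎

We can now prove the upper bound. One difficulty is that the absence of failures is itself informative. We deal with it by introducing a better informed observer whose posterior remains Gaussian.

*Proof (Theorem 1).* Replace the strategy by the one that always acts as if no failure had been reported. This changes neither $S_n$ nor the value of $I_n$ on $S_n$. Fix $\kappa\in(0,1)$ and put $\bar\nu=\Phi^{-1}(1-n^{\kappa-1})$, so that $\bar\nu^2\sim2(1-\kappa)\log n$.

*The observer.* The observer is given $g(0)$ and sees all readings. In this proof, $\mu$ and $\sigma$ denote the observer's posterior. Call a query *risky* if $\sigma_{t-1}(x_t)>0$ and $\mu_{t-1}(x_t)<\bar\nu\sigma_{t-1}(x_t)$. At a risky query, the observer also sees $g(x_t)$ exactly, and the noise of the reading then acts as independent randomness. The experiment stops at the first risky query with $g(x_t)<0$, and at time $n$ at the latest. On $S_n$ it runs until time $n$.

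Let $J$ be the number of exact observations. Each risky query fails with conditional probability at least $n^{\kappa-1}$, and at most one does so. Hence $\mathbb EJ\le1+n^{1-\kappa}$.

Let $W$ be the sum of $\sigma_{t-1}^2(x_t)/(2\tau^2)$ over the non-risky queries. On $S_n$ we have
$$I_n\le W+\tfrac J2\log(1+n/\tau^2).\tag{7}$$
Indeed, conditioning on the $J$ exact values subtracts from $\mathbf K_n$ a positive semidefinite matrix of rank at most $J$ and norm at most $n$. The sequential variances of the remaining matrix vanish at risky queries, and elsewhere they are at most those of the observer. Subadditivity of the log-determinant gives (7).

Let $H_u$ count the cells with $U_A>u$, and put $\eta=(u+|m|)/\bar\nu$. Outside these cells, every non-risky query has $\sigma\le\eta$. For the values $u\ge1$ used below, Lemma 3 gives
$$W\le\frac{n\eta^2}{2\tau^2}+GH_u,\tag{8}$$
where $G=C\log^{d+1}\bar\nu$ for the SE prior and $G=C\bar\nu^{d/s}$ for Matérn priors.

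*Part (b).* Take $\kappa=1/2$ and $u^2=8\log G$, so that $u^2=O(\log\log\log n)$. Lemmas 2(a) and 4 give $\mathbb EH_u\le CG^{-2}\,\mathbb E[W+J]$. For large $n$, inequality (8) then implies $\mathbb EW\le n\eta^2/\tau^2+\mathbb EJ$. Together with (7), this proves (b).

*Part (a).* We first bound the final number $V$ of visited cells. Let $u_0$ be a large constant, and put $\eta_*=(u_0+|m|)/\bar\nu$ and $r=r(\eta_*)$. Call a visited cell *ordinary* if no exact observation and no cell with $U_A>u_0$ lies within distance two of it.

Every query within distance one of an ordinary cell has $\sigma\le\eta_*$. By Lemma 2(d), it has at least $c\bar\nu^2$ earlier queries within distance $r$. Start at a query $x$ in the cell and repeatedly step to such an earlier query. Time decreases at each step, so the chain must leave the unit ball around $x$. It therefore passes through at least $c/r$ queries in this ball with mutual distances greater than $2r$.

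Consequently, at least $c\bar\nu^{2+1/s}$ queries lie within distance two of each ordinary cell, and
$$V\le Cn\bar\nu^{-2-1/s}+C'(H_{u_0}+J),$$
where $C'$ depends only on $d$. By Lemmas 2(c) and 4, we can choose $u_0$ such that $C'\mathbb EH_{u_0}\le\mathbb EV/2$. It follows that $\mathbb EV\le Cn\bar\nu^{-2-1/s}$.

Now define $u$ by $(1-\kappa)u^2/2=\frac{d-1}{s}\log\bar\nu$. The same two lemmas give
$$G\,\mathbb EH_u\le C\bar\nu^{d/s}\,\bar\nu^{-(d-1)/s}\,\mathbb EV\le Cn/\log n .$$
By Markov's inequality, the terms with $H_u$ and $J$ in (7) and (8) are $o(nL_n)$ in probability, uniformly over strategies. The remaining term is
$$\frac{n\eta^2}{2\tau^2}=\frac{1+o(1)}{(1-\kappa)^2}\cdot\frac{d-1}{4s\tau^2}\,nL_n .$$
Since $\kappa$ is arbitrary, (a) follows. ∎

For Theorem 2, we need to know that most boxes in any large connected set are well behaved. Two boxes are adjacent if their closures meet. Let $g_0$ be a continuous GP with mean $m$ whose covariance is dominated by $k$, and let $Y_B$ be the $C^\alpha$ norm of $g_0-m$ on the closure of $B$.

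**Lemma 5.** *For large $M$, any $b$ given boxes all satisfy $Y_B>M$ with probability at most $e^{-cM^2b}$. Hence, for a suitable constant $M$, with probability at least $1-e^{-b}$ no connected set of $b$ boxes containing the origin has more than $b/4$ boxes with $Y_B>M$. Moreover, if $d\ge2$, then $\Pr[\mathcal G_\varepsilon]\to1$ as $m\to\infty$.*

*Proof (Lemma 5).* The sum of the $Y_B$ has mean at most $Cb$. It is the supremum of a Gaussian process, indexed by the choice of a signed evaluation and a normalized increment in each box. Under $k$, the covariances of these functionals are bounded and decay exponentially with the distance between boxes. Thus the process has variance at most $Cb$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) gives the first claim.

There are at most $C^b$ connected sets of the stated kind, each with $2^b$ subsets, which gives the second claim.

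For the last claim, take $g_0=g$. If $\mathcal G_\varepsilon$ fails, then in a coordinate plane the origin is surrounded by a dual circuit, of some length $l$, that crosses only unit edges on which $\min g<\varepsilon$. This circuit yields at least $cl$ boxes with $Y_B>m-\varepsilon$. A union bound gives $\sum_{l\ge4}C^le^{-c(m-\varepsilon)^2l}$, which tends to zero. ∎

*Proof (Theorem 2).* Safety was noted in Section 3.3. Each harvest query contributes
$$\tfrac12\log(1+\eta_1^2/\tau^2)=(1+o(1))(1-2\kappa)^3(1-\kappa)\frac{D}{4\tau^2}L_n$$
to (1), and $(1-2\kappa)^3(1-\kappa)\ge1-7\kappa$. It therefore suffices to show that only $o(t)$ of the first $t$ queries are not harvest queries, uniformly for $n_0\le t\le n$. We work on $\mathcal A_\beta$ and on the assumed connectivity event.

*The search always finds a point.* After step 1 we have $\sigma(0)<\eta_0$. Any point with $g\ge\varepsilon$ and $\sigma=\eta_0$ has $\mu\ge9\beta$. If $j=1$, the paths in $\mathcal G_\varepsilon$ lie in the search set once $a$ is small enough, and one of them contains such a point.

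Let $j=d-1$, and follow a long path in $\{g\ge\varepsilon\}$ from the origin. Let $y_2$ be its first point on a grid face with $\sigma(y_2)\ge\eta_0$. If equality holds, we are done. Otherwise, the path has a last earlier point $y_1$ on a grid face, and $\sigma(y_1)<\eta_0$. The arc from $y_1$ to $y_2$ lies in one grid cube $Q$.

Since $\partial Q$ is connected, it contains a point $y$ with $\sigma(y)=\eta_0$. If $\mu(y)\ge6\beta$, the search may query $y$. If not, then $\mu(y_1)-\mu(y)>3\beta$ and $Q$ is flagged. In that case the search may query a point of the arc with $\sigma=\eta_0$.

*Independent peaks.* Put $\varphi_B=\varphi_R(\cdot-x_B)$. By Lemma 2(b), we can fix $R$ such that $(1-\kappa)\sum_B\varphi_B(x)\varphi_B(y)$ is dominated by $k(x-y)$. We may therefore write
$$g=g_0+\sum_B\zeta_B\varphi_B,$$
where the $\zeta_B$ are independent $\mathcal N(0,1-\kappa)$ variables that are also independent of the GP $g_0$. With $M$ from Lemma 5, call a box *regular* if $Y_B\le M$. Call it *rich* if in addition $\zeta_B\ge u$. We have
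$$p:=\Pr[\zeta_B\ge u]=\nu^{-(1-2\kappa)D-o(1)} .$$

The function $\varphi_B$ vanishes outside $B$. Given $g_0$, the noise and the coefficients of the boxes entered so far, the next box to be entered is thus determined. Hence the coefficients of the regular boxes, listed in order of entry, are independent with the same law. If only finitely many boxes are entered, we extend this list by independent copies.

*A rich box supplies $N$ harvest queries.* Suppose that a rich box not containing the origin is entered at $x$. Then $g(x)\ge5\beta$, and $\sigma(x)<\eta_0$ after this query. Along $[x,x_B]$ the function $\varphi_B$ is nondecreasing. Choose $\rho_0>0$ with $M\rho_0^\alpha\le3\beta$. On the part of the segment within distance $\rho_0$ of $x$, we get $g\ge2\beta$. On the rest, $\varphi_B\ge c$, and so $g\ge m-M+cu\ge2\beta$ for large $n$. Every point of the segment with $\sigma=\eta_0$ therefore has $\mu\ge\beta$, and the approach ends with $\sigma(x_B)<\eta_0<\eta_1$.

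By Lemma 3(b), the approach takes $O(\nu^{2+1/s})=o(N)$ queries. Hence $B$ contains at most $2N$ queries during its harvest. If $c_2$ is small, Lemma 2(d) shows that $\sigma>\eta_1$ somewhere on $K_B$ throughout the harvest. By continuity, $K_B$ always has a point with $\sigma=\eta_1$.

Call a box *spoiled* if, at some step of its harvest, $|g-\mu|>1$ somewhere on $K_B\cap\{\sigma\le\eta_1\}$. By (4), the $i$-th entered box is spoiled with probability at most $CNe^{-c/\eta_1^2}$, which is negligible. In a rich box that is not spoiled, a point of $K_B$ with $\sigma=\eta_1$ has
$$\mu\ge(1-\kappa)u+m-M-1\ge\nu\eta_1$$
for large $n$. The harvest then makes all $N$ queries, unless the budget ends first.

*Counting.* Fix $t\in[n_0,n]$ and let $b=\lceil16t/(pN)\rceil$. Every query away from the origin has $\sigma\le\eta_1$. By Lemma 2(d) it lies close to an earlier query, so the entered boxes form a connected set.

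Suppose that at least $b+2$ boxes are entered by time $t$, and consider the first $b$ of them after the box of the origin. Outside an event of negligible probability, the following three statements hold.

- At least $b/2$ of these boxes are regular, by Lemma 5.
- At least $pb/4$ are rich, by a Chernoff bound for the first $\lceil b/2\rceil$ regular boxes.
- At most $pb/8$ are spoiled, by Markov's inequality.

These boxes would then have supplied at least $pbN/8\ge2t$ queries, which is impossible. So fewer than $b+2$ boxes are entered.

By Lemma 3(b), the approach and the search on grid faces use at most $Ca^{-d}\nu^{2+j/s}$ queries per box. Since $N=\nu^{2+d/s-o(1)}$, their total is at most
$$C(b+2)\,\nu^{2+d/s-(1-\kappa)D}=t\,\nu^{-\kappa D+o(1)} .$$
By Lemmas 2(a) and 4, the expected number of cells that ever meet a flagged cube is a negligible multiple of $n$. Each such cell receives at most $C\nu^{2+d/s}$ search queries, so with high probability these total $o(n_0)$. Step 1 takes $O(\nu^2)$ queries.

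Apply this count to the $O(\log\log n)$ times $t=\lceil2^{-i}n\rceil$ in $[n_0,n]$. Every time in $[n_0,n]$ is within a factor of two below one of them, which completes the proof. ∎

It remains to prove Theorem 3(b). A point that was certified once need not stay certified. The last lemma supplies the slack needed to overcome this.

**Lemma 6.** *For a Matérn prior there is $c_0\in(0,1/2)$ with the following property. Suppose that a ball of radius $r(\eta)\le1$ contains at least $\tau^2\eta^{-2}/2$ of the first $T$ queries, each made with standard deviation at most $\eta$. Then one of them satisfies $\sigma_T(x)\le(1-c_0)\eta$.*

*Proof (Lemma 6).* We use a local interpolation bound, cf. Wu and Schaback (1993). Interpolate $g(y)$ from nearby points of a grid of mesh $\rho$, using tensor polynomials of degree $l-1$ with $l>s$. The error has variance at most
$$C\int\min(1,|\rho\omega|^{2l})(1+|\omega|^2)^{-s-d/2}\,d\omega\le C\rho^{2s}.$$
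Take $\rho$ to be a small multiple of $\eta^{1/s}$. All variables $g(y)$ in the ball then lie within $\eta/100$ of a subspace of bounded dimension, in the norm given by the prior covariance. The same holds in the smaller norm given by $k_T$.

In the latter norm, the variables at the queries have length at most $\eta$. By the pigeonhole principle, a group of at least $c\eta^{-2}$ of them have mutual distances at most $\eta/10$. We may assume that all members have $\sigma_T\ge\eta/2$, since otherwise we are done. Then $k_T\ge\eta^2/5$ for every pair in the group.

Let $x=x_t$ be the earliest member. The minimizer $h=k_T(x,\cdot)/\sigma_T^2(x)$ of (3) at time $T$ is at least $1/5$ on the group. Using $h$ as a test function at time $t-1$ gives
$$\sigma_T^{-2}(x)\ge\sigma_{t-1}^{-2}(x)+\tau^{-2}\sum_{i=t}^Th(x_i)^2\ge(1+c)\eta^{-2}.\qquad∎$$

*Proof (Theorem 3(b)).* Call $\ell_t=\nu\sigma_{t-1}(x_t)$ the *level* of query $t$. Away from the origin, $\ell_t\le\mu_{t-1}(x_t)$. Let $u_0\ge1$ be a large constant. Let $T$ be the first time $t\in[n_0,n)$ with $\ell_{t+1}\le u_0$, or $T=n$ if there is none. This is a stopping time.

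*The time $T$ is less than $n$.* Every query in $(n_0,T]$ has level greater than $u_0$. It is therefore at the origin or in a cell with $U_A>u_0-|m|$. By Lemmas 2(c) and 4, the expected number of such cells is at most $\mathbb EV_T/2$ for large $u_0$. Hence $\mathbb EV_T\le2n_0+2$. Lemma 3(b) gives $T-n_0\le C\nu^{2+d/s}V_T$, so $\mathbb ET=o(n)$.

With high probability we thus have $T<n$. By the greedy rule, in this case
$$\text{every point certified at time }T\text{ has }\sigma_T\le u_0/\nu .\tag{9}$$

*Bad cells.* Divide the cells into cubes of side $\rho\asymp\nu^{-1/(4s)}$. Fix $\theta>0$ with $(1-\theta)^2>\max(1-c_0,3/4)$. Call a cell *bad* if it, or an adjacent cell, has one of the following properties:

- it contains the origin;
- $U_A>\sqrt\nu$;
- $Z_A(3\sqrt d\rho)>\theta$;
- it contains a query $x_t$, $t\le T$, with $|\mu_T(x_t)-\mu_{t-1}(x_t)|>\theta\ell_t$.

For each query, the last event has conditional probability at most $2e^{-\theta^2\nu^2/2}$, by the exponential maximal inequality. Together with Lemmas 2(a) and 4, this shows that the expected number of bad cells is a negligible multiple of $n$.

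Queries of level at most $2u_0$ contribute at most $CT/\nu^2$ to $I_T$. By Lemma 3(b), the other queries in bad cells contribute $o(n_0/\nu^2)$ with high probability. It remains to consider queries of level greater than $2u_0$ in cells that are not bad.

*High queries force dense sampling.* Let $Q$ be a cube of side $\rho$ containing such a query, and let $Q^+$ be the concentric cube of side $3\rho$. Put $\lambda=\max_{Q^+}\mu_T$ and $\eta=\lambda/((1-\theta)\nu)$.

Every query $x_t\in Q^+$ satisfies $(1-\theta)\ell_t\le\mu_T(x_t)\le\lambda$, so it was made with standard deviation at most $\eta$. In particular, $\nu\eta>2u_0$ and $\lambda\ge1$. We also have $\eta\le C\nu^{-1/2}$, so $r(\eta)=o(\rho)$. On $Q^+$,
$$\mu_T\ge\lambda-\theta\ge(1-\theta)^2\nu\eta>\tfrac32u_0 .\tag{10}$$

Apply Lemma 2(d) at the given query, and then Lemma 6. This yields a point of $Q^+$ with $\sigma_T\le(1-c_0)\eta$. By (10) this point is certified, so by (9) it has $\sigma_T\le u_0/\nu$. If $\sigma_T$ exceeded $u_0/\nu$ anywhere on $Q^+$, then by continuity some point of $Q^+$ would have $u_0<\nu\sigma_T\le\frac32u_0$. That point would be certified by (10), contradicting (9). Hence $\sigma_T\le u_0/\nu$ on all of $Q^+$.

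By Lemma 2(d), the cube $Q^+$ therefore contains at least $c\rho^d\nu^{2+d/s}$ of the first $T$ queries. So there are at most $CT\rho^{-d}\nu^{-2-d/s}$ such cubes $Q$. By Lemma 3(c), the queries of level greater than $2u_0$ in each of them contribute at most $C\rho^d\nu^{d/s}$ to $I_T$. Altogether, $I_T\le CT/\nu^2$ with high probability, and $n_0\le T\le n$. ∎
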